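\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{de}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\hfill $\Box$}
\newcommand{\pr}[1]{{\sf Pr}\left\{#1\right\}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\DEF}{\stackrel{\rm def}{=}}
\newcommand{\PScs}[1]{{\sf PS}_{C*}(#1)}
\newcommand{\PSsm}[1]{{\sf PS}_{*M}(#1)}
\newcommand{\PScm}[1]{{\sf PS}_{CM}(#1)}
\newcommand{\IND}[1]{{\sf IND}(#1)}
\newcommand{\SEM}[1]{{\sf SS}(#1)}
\newcommand{\enc}{{\sf Enc}}
\newcommand{\dec}{{\sf Dec}}
\newcommand{\release}{{\sf Release}}
\newcommand{\link}{{\sf Link}}
\newcommand{\shift}{{\sf Shift}}

\begin{document}

\title{Distance to Perfect Secrecy for Statistically Secure Encryptions with Uniform Keys}
\author{Claude}
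\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an almost secure encryption is a slightly corrupted copy of a perfectly secret one. We consider cryptosystems with $n$ messages, $n$ cryptograms, and a uniform key taking $N$ values, where $n$ divides $N$. The encryption table may be edited, but the key is kept. We prove that statistical $\ve$--indistinguishability with $\ve\ge 1/N$ can be turned into perfect secrecy so that the cryptogram of each message changes with probability $O(\ve(1+\ln n/\ln(2\ve N)))$. The logarithmic factor is necessary: for large $n$, this bound is optimal up to an absolute constant whenever $\ve\ge 2/n$ and $\ve N\ge\ln n$. In contrast, under the strongest notion of Iwamoto and Ohta, which bounds the distance between every prior and each of its posteriors, the probability can always be made $O(\ve)$, for encryption and decryption at once. For $N=n$, the results give a stability version of Shannon's characterization of perfect secrecy by Latin squares.
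\end{abstract}

\section{Introduction}

{\em Perfect secrecy} is a rigid property of an encryption table. Shannon \cite{Sh} showed that a cryptosystem with equally many messages, keys, and cryptograms is perfectly secret exactly when its key is uniform and its table is a Latin square. A single wrong entry destroys this property, and hence one usually works with relaxations that tolerate a small variational distance $\ve$.

Iwamoto--Ohta \cite{IO} compared several such relaxations (see also \cite{IOS}). They showed that most of them are equivalent, up to constant factors, to statistical indistinguishability $\IND{\ve}$. The exception is the notion $\PSsm{\ve}$ based on posterior distributions, which is strictly stronger. Their separating example is the uniform transition matrix with two perturbed rows. All of these notions say that the {\em distributions} produced by a cryptosystem resemble those of a perfect one, and they do not refer to its {\em table}. It is thus natural to ask whether every almost secure table is a perturbation of a perfect table with the same key, and how large the perturbation must be.

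Passing from approximate to exact properties has been studied for $k$-wise independent permutations \cite{AL} and for bounded indistinguishability \cite{Wi}, and Lanzenberger--Maurer \cite{LM} express the distance of random systems by a coupling. In those works the underlying distribution may be chosen anew. Once the key is fixed, the question becomes a problem on designs. Sparse partial Latin squares can be completed \cite{Ba}, or embedded in larger squares \cite{NSW}, and suitable random approximate Latin squares can be made exact with Keevash's theory of designs \cite{GHHS}. Our tables, however, are almost full and are otherwise arbitrary. The closest work on Hamming distances that we know concerns two exact squares. Cavenagh--Ramadurai \cite{CR} showed that every Latin square of order $n$ is within $8\sqrt n$ cells of another one, while $\Omega(\ln n)$ cells are needed for a cyclic square of prime order \cite{DK}. We know of no published bound for repairing an arbitrary almost Latin square.

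In this paper, we treat $n$ messages, $n$ cryptograms, and $N$ equiprobable keys, with $n$ dividing $N$. We show that the worst-case fraction of entries to be changed under $\IND{\ve}$ is
\[
\Theta\left(\ve\Bigl(1+\frac{\ln n}{\ln(2\ve N)}\Bigr)\right)
\]
if $n$ is large, $\ve\ge2/n$, and $\ve N\ge\ln n$. The upper bound holds for every $\ve\ge1/N$ and for each message separately. Under $\PSsm{\ve}$ the fraction is always $O(\ve)$, which is a further gap between the two notions.

The upper bound combines the completion of Latin rectangles \cite{Ha} with the expansion of a few random permutations, an idea due to Alon--Roichman \cite{AR}. The new ingredient is a switching procedure that handles defects in arbitrary positions. The lower bound views the difference of two tables as a triangulated surface, as is customary for Latin trades \cite{Ca}, and it uses the threshold theorem of Jain--Pham \cite{JP} and Keevash \cite{Ke}.

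Section \ref{sec:pre} fixes the notation and summarizes the results. The general repair theorem is proved in Section \ref{sec:repair}, and it is applied to the security notions in Section \ref{sec:notions}. Section \ref{sec:gap} gives the lower bound. Three lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $\cM$ and $\cC$ be disjoint sets of messages and cryptograms with $|\cM|=|\cC|=n\ge2$. The key $K$ is uniform on a set $\cK$ of size $N$ and is independent of the message $M$. An {\em $(n,N)$--cryptosystem} $\Sigma=(\enc,\dec)$ assigns to each $k\in\cK$ a bijection $\enc(\cdot,k):\cM\to\cC$ with inverse $\dec(\cdot,k)$. Put $C=\enc(M,K)$ and
\[
\nu(m,c)\DEF|\{k\in\cK:\enc(m,k)=c\}|,
\]
so that $P_{C|M}(c|m)=\nu(m,c)/N$. We call $\Sigma$ {\em perfect} if this probability does not depend on $m$. Since the transition matrix is doubly stochastic, this means that $\nu(m,c)=N/n$ for all $m$ and $c$. Perfect $(n,N)$--cryptosystems thus exist iff $n$ divides $N$, and {\em we assume throughout that $N=\lambda n$ for an integer $\lambda\ge1$.}

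We use the following notions, where $d(\cdot,\cdot)$ is the variational distance\footnote{$d(P,Q)=\frac12\sum_x|P(x)-Q(x)|$.}.

\begin{de}[\cite{IO}]
Let $\ve\in[0,1]$. A cryptosystem is {\em $\IND{\ve}$--secure} if
\[
d(P_{C|M}(\cdot|m),P_{C|M}(\cdot|m'))\le\ve
\]
for all $m,m'\in\cM$. It is {\em $\PSsm{\ve}$--secure} if
\[
d(P_{M|C}(\cdot|c),P_M)\le\ve
\]
for every $P_M$ and every $c$ with $P_C(c)>0$. It is {\em $\PScm{\ve}$--secure} if $d(P_{CM},P_CP_M)\le\ve$ for every $P_M$. \fin
\end{de}

Averaging over $c$ shows that $\PSsm{\ve}$ implies $\PScm{\ve}$, and the latter implies $\IND{2\ve}$ by \cite[Theorem 3]{IO}.

We measure both leakage and repair at each message and at each cryptogram.

\begin{de}
For uniformly distributed $M$, in which case $C$ is uniform as well, put
\[
\ve_m\DEF d(P_{C|M}(\cdot|m),P_C),\quad
\ve_c\DEF d(P_{M|C}(\cdot|c),P_M),
\]
and $\bar\ve\DEF d(P_{CM},P_CP_M)$. For a second $(n,N)$--cryptosystem $\Sigma'=(\enc',\dec')$ on the same sets, put
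\begin{align*}
\delta_m&\DEF\pr{\enc(m,K)\ne\enc'(m,K)},\\
\delta_c&\DEF\pr{\dec(c,K)\ne\dec'(c,K)}.
\end{align*}
If $\Sigma'$ is perfect, we call it a {\em repair} of $\Sigma$. \fin
\end{de}

The average of $\ve_m$ over $\cM$ and that of $\ve_c$ over $\cC$ both equal $\bar\ve$. For $v\in\cM\cup\cC$ we have
\begin{equation}\label{eq:hv}
N\ve_v=\sum_{(m,c)\ni v}\max\{\lambda-\nu(m,c),0\},
\end{equation}
where the sum is over the $n$ pairs containing $v$. In a repair, $\enc'(m,K)$ and $\dec'(c,K)$ are uniform. Hence, every repair satisfies
\begin{equation}\label{eq:trivial}
\delta_v\ge\ve_v\qquad\mbox{for all }v\in\cM\cup\cC.
\end{equation}
For $\ve\ge1/N$, define
\[
L(\ve)\DEF1+\frac{\ln n}{\ln(2\ve N)}.
\]
Our results describe how far \eqref{eq:trivial} can be reversed:
\begin{itemize}
\item If $\ve\ge\max\{\bar\ve,1/N\}$, one repair achieves $\delta_v\le3\ve_v+O(\ve L(\ve))$ for all $v$ (Theorem \ref{thm:repair}).
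\item $\IND{\ve}$ with $\ve\ge1/N$ gives $\delta_m=O(\ve L(\ve))$ for all messages. $\PSsm{\ve}$ gives $\delta_v=O(\ve)$ for all messages and cryptograms (Theorem \ref{thm:notions}).
\item Under $\IND{\ve}$, the order $\ve L(\ve)$ is optimal if $n$ is large, $\ve\ge2/n$, and $\ve N\ge\ln n$ (Theorem \ref{thm:gap}).
\end{itemize}
We make no attempt to optimize the constants.

\section{Perfect Secrecy and Repair of Tables}\label{sec:repair}

\begin{thm}\label{thm:repair}
There is an absolute constant $A\ge3$ with the following property. For every $(n,N)$--cryptosystem $\Sigma$ and every $\ve\ge\max\{\bar\ve,1/N\}$, there is a repair of $\Sigma$ such that
\[
\delta_v\le3\ve_v+A\ve L(\ve)
\]
for all $v\in\cM\cup\cC$. \fin
\end{thm}

The idea is to erase the permutations of a few random keys. The pairs $(m,c)$ that become available form an expander, through which {\em most} entries of the table can be moved along short cycles. The defects may all lie among the exceptional entries, so we first carry each defect to a typical position by a bounded number of switchings. The erased keys are filled in at the end.

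We need two lemmas, proved in Appendices \ref{app:reserve} and \ref{app:cycle}. Let $\|\cdot\|$ be the spectral norm, and fix $\gamma\DEF10^{-6}$.

\begin{lem}\label{lem:reserve}
Let $\Pi_k$, $k\in\cK$, be $n\times n$ zero-one matrices with at most one $1$ in each row and column. Suppose that $0<\theta\le1$, $\Delta\le N$, and $\theta^2\Delta\ge10\ln n$. Then some $R\subseteq\cK$ satisfies $|R|\le2\Delta$ and
\[
\Bigl\|\sum_{k\in R}\Pi_k-\frac{\Delta}{N}\sum_{k\in\cK}\Pi_k\Bigr\|\le\theta\Delta.
\]
\fin
\end{lem}

\begin{lem}\label{lem:cycle}
Let $n\ge1/\gamma$, $\Delta>0$, and $0<\theta\le\gamma$. Let $\Gamma$ be a directed multigraph on $n$ vertices, with loops allowed, having at least $(1-3\gamma)\Delta n$ arcs. Suppose that the number $e(S,T)$ of arcs from $S$ to $T$ satisfies
\begin{equation}\label{eq:mix}
e(S,T)\le\frac{\Delta}{n}|S||T|+\theta\Delta\sqrt{|S||T|}
\end{equation}
for all vertex sets $S,T$. Then there is a set $U$ of at least $(1-100\gamma)n$ vertices with the following property. If arcs are deleted so that each vertex loses at most $\Delta/10$ incoming and at most $\Delta/10$ outgoing arcs, then every vertex of $U$ still lies on a directed cycle of length at most $2\lceil\ln n/\ln(0.09\,\theta^{-2})\rceil$. \fin
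\end{lem}

\medskip\noindent
{\em Proof of Theorem \ref{thm:repair}:}
Write $L=L(\ve)$ and set
\[
\mu=\ve N,\quad B=20\gamma^{-2},\quad\Delta=B\mu L,\quad\theta=\gamma(2\mu)^{-1/4}.
\]
Note that $\mu\ge1$. We prove the theorem with $A=B/\gamma$.

\medskip\noindent
{\em Step 1: Edge colorings.}
Join every $m\in\cM$ to every $c\in\cC$ by $\lambda$ parallel edges. This multigraph is $N$-regular and has $Nn$ edges. We color some edges with keys, always so that each color class is a matching. An uncolored edge is {\em free}. A vertex {\em misses} $k$ if none of its edges has color $k$. Otherwise, the other end of that edge is its {\em $k$-neighbor}. If all $N$ classes are perfect matchings, the coloring defines a perfect cryptosystem.

For each $(m,c)$, choose $\min\{\lambda,\nu(m,c)\}$ keys that encrypt $m$ to $c$, and put them on distinct edges between $m$ and $c$. This is the {\em initial coloring}. By \eqref{eq:hv}, a vertex $v$ has $h_v\DEF N\ve_v$ free edges and misses $h_v$ colors. There are $Nn\bar\ve\le\mu n$ free edges in total.

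We will finish with the following fact. Suppose that the colors in a set $R$ are unused and all other classes are perfect matchings. Then the free edges form an $|R|$-regular bipartite multigraph. By K\"onig's theorem it splits into $|R|$ perfect matchings, which can be given the colors in $R$.

Two cases are now immediate. If $\Delta>\gamma N$, then $A\ve L>1$ and any repair suffices. If $n<1/\gamma$, erase the at most $\mu n$ classes that are not perfect matchings and apply the above fact, which gives $\delta_v\le\ve/\gamma$. From now on we assume $\Delta\le\gamma N$ and $n\ge1/\gamma$. In particular, $\ve\le\gamma$.

\medskip\noindent
{\em Step 2: The reserve.}
Since $\sqrt{2\mu}\ge\ln(2\mu)$, we have
\[
\theta^2\Delta=10\sqrt{2\mu}\,L\ge10\ln n.
\]
Apply Lemma \ref{lem:reserve} to the matrices $\Pi_k$ of the initial classes, and let $F$ be the set of edges whose color is in $R$. The entries of $\sum_k\Pi_k$ are at most $\lambda$, and their sum is at least $(1-\ve)Nn$. Hence, the number of edges of $F$ between $S\subseteq\cM$ and $T\subseteq\cC$ obeys the bound \eqref{eq:mix}, and
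\[
|F|\ge(1-\ve-\theta)\Delta n\ge(1-2\gamma)\Delta n.
\]
Each vertex meets at most $|R|$ edges of $F$, so that
\begin{equation}\label{eq:R}
\Delta/2\le|R|\le2\Delta.
\end{equation}
Uncolor $F$. We call the colors outside $R$ {\em active}, and we call an edge of $F$ {\em fresh} until it is colored again for the first time.

We complete the active classes in rounds. Certain vertices will be {\em selected} in a round, and selections are counted with multiplicity. Every round will have these properties:
\begin{itemize}
\item[(P1)] It increases the number of colored edges.
\item[(P2)] It colors at most $38L$ fresh edges, and at most $11$ of them meet any one vertex.
\item[(P3)] It makes at most $18$ selections and involves at most $12$ colors, all active.
\end{itemize}
By (P1), there are at most $\mu n$ rounds.

\medskip\noindent
{\em Step 3: Soft edges and good vertices.}
The definitions of this step are made at the start of a round and stay fixed during it. By (P2) for the earlier rounds, at least $|F|-38L\mu n\ge(1-3\gamma)\Delta n$ edges are fresh.

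For each active color $j$, extend its class to a bijection $\sigma_j:\cM\to\cC$. Let $\Gamma_j$ be the directed multigraph on $\cM$ with one arc $m\to\sigma_j^{-1}(c)$ for each fresh edge $mc$. It satisfies the assumptions of Lemma \ref{lem:cycle}, and we let $U_j$ be the resulting set. Since $0.09\,\theta^{-2}\ge\sqrt{2\mu}$, the cycles given by the lemma have length at most $4L$.

An edge is {\em soft} if it has some color $j$ and its end in $\cM$ lies in $U_j$. At most $(\mu+|R|)n\le3\gamma Nn$ edges are free, and hence at most $103\gamma Nn$ edges are not soft.

A vertex is {\em good} if at least $0.9N$ of its edges are soft and it was selected fewer than $\Delta/4$ times in earlier rounds. The first condition fails for at most $2060\gamma n$ vertices. By (P3), the second fails for at most $72\mu n/\Delta\le\gamma n$ vertices. Thus fewer than $n/100$ vertices are not good. Only good vertices will be selected, so the number $s_v$ of selections of $v$ always satisfies
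\begin{equation}\label{eq:sel}
s_v\le\Delta/4+18<\Delta/2.
\end{equation}

\medskip\noindent
{\em Step 4: Three operations.}
Each round has one {\em main} color. A color is {\em busy} if it is the main color or its class has already been changed in the round.

\smallskip
$\release(e)$ takes a soft edge $e$ whose color $j$ at the start of the round is not busy. By Lemma \ref{lem:cycle} and $11\le\Delta/10$, the end of $e$ in $\cM$ lies on a cycle of $\Gamma_j$, of length at most $4L$, whose edges are all still fresh. Let $Z\subseteq\cM$ be its vertex set. These fresh edges match $Z$ onto $\sigma_j(Z)$. Uncolor the edges of color $j$ that meet $Z$, and give color $j$ to the edges of the cycle. No vertex loses a color. The edge $e$ is now free, and since it is not fresh, no later $\release$ will color it.

\smallskip
$\link(k,\{y,t\})$ takes a busy color $k$ and good vertices $y\in\cM$, $t\in\cC$ that both miss $k$. Extend the current class of $k$ to a bijection $\sigma$ with $\sigma(y)=t$. Independently choose a uniformly random edge $e_1=yu$ at $y$ and a uniformly random edge $e_3=w't$ at $t$. Put
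\[
w=\sigma^{-1}(u),\qquad u'=\sigma(w'),
\]
and choose $e_2$ uniformly among the edges between $w$ and $u'$. Then $w$ and $w'$ are independent and uniform, and $e_2$ is uniform among all $Nn$ edges. We require that:
\begin{itemize}
\item[(a)] $e_1,e_2,e_3$ are soft;
\item[(b)] $u,u',w,w'$ are good;
\item[(c)] $y,w,w'$ are distinct;
\item[(d)] no two of $e_1,e_2,e_3$ had the same color at the start of the round, and none of them had a color that is now busy.
\end{itemize}
Conditions (a), (b), and (c) fail with probability at most $0.2+103\gamma$, $0.04$, and $3/n$, respectively. For (d), note that each color occurs at most once at a vertex. Given $e_1$, the edges $e_2$ and $e_3$ are uniform at $w$ and at $t$. Given $e_3$, the edge $e_2$ is uniform at $u'$. Hence (d) fails with probability at most $(3+3\cdot12)/N$. The sum of these bounds is less than $1$, so we can fix a choice satisfying (a)--(d).

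Select $u,u',w,w'$, and release $e_1,e_2,e_3$. Uncolor the edges of color $k$ at $w$ and $w'$, if present, and give color $k$ to $e_1,e_2,e_3$. These edges match $\{y,w,w'\}$ onto its image under $\sigma$, so the class remains a matching. The vertices $y$ and $t$ gain $k$, and no vertex loses a color.

\smallskip
$\shift(k,v)$ takes the main color $k$ and any vertex $v$ missing $k$, called the {\em pivot}. This operation may permanently {\em bar} an edge at one of its ends, and it selects that end whenever it does so. The pivot has at least $|R|$ free edges. By \eqref{eq:R} and \eqref{eq:sel}, one of them, say $a=vv'$, is not barred at $v$. Choose an edge $\tau=vt$ with $t\ne v'$ such that the following vertices are good:
\begin{itemize}
\item the vertex $t$;
\item the $k$-neighbor $z$ of $t$, if it exists;
\item the $k'$-neighbor $y$ of $v'$, if $\tau$ has a color $k'$ and this neighbor exists.
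\end{itemize}
Each item excludes at most $\lambda n/100$ edges $\tau$. For the second item, this is because $z$ determines $t$. For the third, distinct edges $\tau$ have distinct colors $k'$, and so they give distinct edges $v'y$. The condition $t\ne v'$ excludes $\lambda$ more edges. Hence $\tau$ exists.

Select those of $t,z,y$ that exist, and proceed as follows:
\begin{enumerate}
\item If $\tau$ has a color $k'$, uncolor $\tau$. If $y$ exists, also uncolor the edge $v'y$ of color $k'$ and bar it at $y$. Then give color $k'$ to $a$. We call this a {\em passive use} of $v'$. If $\tau$ is free, this item is skipped.
\item Uncolor the edge $tz$ of color $k$ if $z$ exists, and give color $k$ to $\tau$.
\item If $y$ exists, run $\link(k',\{y,t\})$. Here $y$ and $t$ are good, lie on opposite sides, and miss $k'$.
\end{enumerate}
After the whole operation no class is smaller than before, and $v$ has gained $k$. Only $t$ and $z$ can have lost a color, at most one each. If $z$ does not exist, the class of $k$ has grown. Otherwise, $z$ is a good vertex on the side of $v$ that misses $k$, and every vertex other than $v$ that missed $k$ still misses it.

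\medskip\noindent
{\em Step 5: A round.}
Take as the main color an active $k$ whose class is not a perfect matching, and take $m\in\cM$ and $c\in\cC$ missing $k$. Run $\shift(k,m)$ and then $\shift(k,c)$, ending the round as soon as one of them has enlarged the class of $k$. If neither does, then good vertices $z\in\cM$ and $z'\in\cC$ miss $k$, and we run $\link(k,\{z,z'\})$. This proves (P1).

A round has at most two calls of $\shift$, three of $\link$, and nine of $\release$, which gives (P3). A $\release$ colors a matching of at most $4L$ fresh edges, and a $\shift$ itself colors at most one fresh edge. This gives (P2).

When all active classes are perfect matchings, we fill in the colors of $R$ as in Step 1 and obtain a repair $\Sigma'$.

\medskip\noindent
{\em Step 6: Changes at a vertex.}
Fix a vertex $v$. It gains a color whenever it is a pivot. It initially misses at most $h_v$ active colors, and it loses at most one color per selection. Hence, it is a pivot at most $h_v+s_v$ times.

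A passive use of $v$ colors a free edge $a$ at $v$. Charge the use to the event by which $a$ last became free, so that no such event is charged twice. At most $h_v+|R|$ edges at $v$ are free before the first round. At most $|R|$ edges at $v$ are freed by $\release$, since each time a fresh edge at $v$ is colored. At most $s_v$ are freed by $\link$ or $\shift$ with $v$ in a selected role. The only other edges freed at $v$ are those freed by passive uses of $v$, because $\tau$ is recolored at once. Such an edge is barred at its other end, so it cannot serve in another passive use of $v$. Thus $v$ has at most $h_v+2|R|+s_v$ passive uses.

Finally, we count how often an edge at $v$ receives a color during the rounds. This happens at most $|R|$ times in $\release$. Apart from that, it happens at most twice per use as a pivot, once per passive use, and twice per selection. If $k$ is active and no edge at $v$ receives $k$ during the rounds, then $\Sigma$ and $\Sigma'$ agree at $v$ under the key $k$. Adding the keys in $R$, we obtain
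\begin{align*}
N\delta_v&\le2|R|+2(h_v+s_v)+(h_v+2|R|+s_v)+2s_v\\
&\le3h_v+11\Delta
\end{align*}
from \eqref{eq:R} and \eqref{eq:sel}. Hence $\delta_v\le3\ve_v+11B\ve L$. \fin

\section{Repair under the Security Notions}\label{sec:notions}

Theorem \ref{thm:repair} has different consequences for the two notions separated in \cite{IO}.

\begin{thm}\label{thm:notions}
Let $\Sigma$ be an $(n,N)$--cryptosystem.
\begin{itemize}
\item[(i)] If $\Sigma$ is $\IND{\ve}$--secure and $\ve\ge1/N$, it has a repair with $\delta_m\le2A\ve L(\ve)$ for all $m\in\cM$. If it is $\IND{\ve}$--secure and $\ve<1/N$, it is perfect.
\item[(ii)] If $\Sigma$ is $\PSsm{\ve}$--secure, it has a repair with $\delta_v\le4A\ve$ for all $v\in\cM\cup\cC$. \fin
\end{itemize}
\end{thm}

\noindent
{\em Proof of Theorem \ref{thm:notions}:}
(i) The uniform distribution on $\cC$ is the average of the distributions $P_{C|M}(\cdot|m')$. Hence $\ve_m\le\ve$ for all $m$, and $\bar\ve\le\ve$. The first claim follows from Theorem \ref{thm:repair}. The second holds because $N\ve_m$ is an integer by \eqref{eq:hv}.

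(ii) We may assume that $\Sigma$ is not perfect. Then there are $c,m,m'$ with $\nu(m,c)\ge\lambda+1$ and $\nu(m',c)\le\lambda-1$. If $P_M$ is uniform on $\{m,m'\}$, then
\[
P_{M|C}(m|c)=\frac{\nu(m,c)}{\nu(m,c)+\nu(m',c)}\ge\frac12+\frac1{2\lambda}.
\]
Thus $\ve\ge1/(2\lambda)$, that is, $2\ve N\ge n$. It follows that $\ve\ge1/N$ and $L(\ve)\le2$.

The uniform prior gives $\ve_v\le\ve$ for all $v\in\cC$, and hence $\bar\ve\le\ve$. Since $\Sigma$ is $\IND{2\ve}$--secure, we also have $\ve_v\le2\ve$ for all $v\in\cM$. Theorem \ref{thm:repair} now yields $\delta_v\le6\ve+2A\ve\le4A\ve$. \fin

\begin{rem}
The bound in (i) is $O(\ve/\alpha)$ when $\ve N\ge n^{\alpha}$ with $0<\alpha\le1$. Moreover, $\ln n\le\ln(2\ve N)+\ln(1/\ve)$ gives $L(\ve)\le2+\log_2(1/\ve)$. Hence the bound is $O(\ve\ln(2/\ve))$ regardless of $n$ and $N$. \fin
\end{rem}

\begin{rem}
Consider a partial Latin square of order $n$ with at most $\mu n$ empty cells, where $\mu\ge1$. Extending each row to a permutation gives an $(n,n)$--cryptosystem with $\bar\ve\le\mu/n$. By Theorem \ref{thm:repair}, a Latin square is obtained by filling or changing $O(\mu n(1+\ln n/\ln(2\mu)))$ cells. In particular, a bounded number of changes per empty cell suffices if there are at least $n^{1+\alpha}$ empty cells, for fixed $\alpha>0$. \fin
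\end{rem}

The guarantee for decryption in (ii) has no counterpart under indistinguishability.

\begin{ex}
Let $n$ be even, and take the matrix of \cite[Example 1]{IO} with its largest perturbation. Two of its rows alternate between $2/n$ and $0$, and all other entries are $1/n$. By K\"onig's theorem, it belongs to an $(n,n)$--cryptosystem. This cryptosystem is $\IND{2/n}$--secure, but two cryptograms have $\ve_c=1/2$. By \eqref{eq:trivial}, every repair changes the decryption of each of them for at least half of the keys. \fin
\end{ex}

\section{A Gap between Indistinguishability and the Cost of Repair}\label{sec:gap}

We now show that the factor $L(\ve)$ cannot be removed from Theorem \ref{thm:notions} (i), even for a uniformly random message.

\begin{thm}\label{thm:gap}
There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, all multiples $N$ of $n$, and all $\ve\in[2/n,1]$. There is an $\IND{\ve}$--secure $(n,N)$--cryptosystem, with $\ve_v\le\ve/2$ for all $v\in\cM\cup\cC$, every repair of which satisfies
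\begin{equation}\label{eq:gap}
\frac1n\sum_{m\in\cM}\delta_m\ge\frac{\ve}{1000}\left(1+\frac{\ln n}{\ln(\ve N\ln n)}\right).
\end{equation}
If $\ve N\ge\ln n$, the right hand side is at least $\ve L(\ve)/2000$. \fin
\end{thm}

We will truncate random Latin squares, and then exclude all small repairs by a union bound. The objects to be counted are the following. The {\em sides} of a triple $(k,m,c)$ are the pairs $(k,m)$, $(k,c)$, and $(m,c)$.

\begin{de}
A {\em patch of size $(D,h)$} consists of a set of $D$ {\em white} triples and a set of $D-h$ {\em black} triples in $\cK\times\cM\times\cC$, together with a matching that pairs every side of every black triple with an equal side of a white triple. Sides of different triples are regarded as different objects. The $3h$ unmatched white sides are called {\em open}. Two triples are adjacent if they have matched sides, and every connected component is required to contain an open side. \fin
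\end{de}

The next lemma is proved in Appendix \ref{app:patch}.

\begin{lem}\label{lem:patch}
If $N\le4D$, there are at most $(2^{22}D)^{D+h}$ patches of size $(D,h)$. \fin
\end{lem}

We also use the following result \cite[Theorem 2(2)]{JP}, obtained independently in \cite{Ke}. Regard a Latin square of order $q$ as a subset of $\{1,\ldots,q\}^3$. There is an absolute constant $A_0$ such that, for $q\ge A_0$, a random subset containing each triple independently with probability $A_0(\ln q)/q$ contains a Latin square with probability at least $1/2$.

\medskip\noindent
{\em Proof of Theorem \ref{thm:gap}:}
Set
\[
r=\lfloor\ve n/2\rfloor,\qquad b=\lambda r,\qquad\Lambda=\frac{\ln n}{\ln(b\ln n)}.
\]
Then $r\ge1$ and $\ve/4\le r/n=b/N\le\ve/2$. It suffices to construct a cryptosystem with $\ve_v\le r/n$ for all $v$, for which the average of $\delta_m$ is at least $\ve(1+\Lambda)/1000$ in every repair. Indeed, $\IND{\ve}$ then follows from the triangle inequality, and \eqref{eq:gap} follows from $b\le\ve N$.

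Suppose first that $\Lambda<200$. In the one time pad over $\mathbb{Z}_n$, replace the shifts $1,\ldots,r$ by the shift $0$, and repeat each key $\lambda$ times. Then $\ve_v=r/n\ge\ve/4$ for all $v$, and \eqref{eq:trivial} gives the claim.

From now on let $\Lambda\ge200$, that is, $b\ln n\le n^{1/200}$. Apply the result quoted above with $q=n+r$, condition on the existence of a Latin square in the random subset, and pick one. For large $n$, this square contains any $i\ge1$ given triples with probability at most
\[
2\left(\frac{A_0\ln q}{q}\right)^i\le p^i,\qquad p\DEF\frac{(\ln n)^2}{n}.
\]
Take $\lambda$ independent copies, with disjoint sets of rows but common columns and symbols, and let $Q$ be their union. Then
\begin{equation}\label{eq:spread}
\pr{S\subseteq Q}\le p^{|S|}
\end{equation}
for every set $S$ of triples.

Call the last $r$ rows of each copy, the last $r$ columns, and the last $r$ symbols {\em extra}. The remaining rows, columns, and symbols serve as $\cK$, $\cM$, and $\cC$. Let
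\[
X=Q\cap(\cK\times\cM\times\cC),\qquad h=Nn-|X|.
\]
The number $h$ counts the cells of $\cK\times\cM$ that hold an extra symbol. In each copy, each extra symbol occupies between $n-r$ and $n$ of these cells. Therefore
\begin{equation}\label{eq:h}
N/2\le bn/2\le h\le bn.
\end{equation}
For each key, $X$ defines a partial bijection. Extend these arbitrarily to obtain $\Sigma$. Each pair $(m,c)$ lies in at most $\lambda$ triples of $X$, and each message or cryptogram lies in at least $N-b$ of them. By \eqref{eq:hv}, we have $\ve_v\le b/N=r/n$ for all $v$.

Let $\Sigma'$ be any repair, and let $X'$ be the set of triples $(k,m,\enc'(m,k))$. Color $X'\setminus X$ white and $X\setminus X'$ black. A pair $(k,m)$ or $(k,c)$ lies in exactly one triple of $X'$, and a pair $(m,c)$ lies in exactly $\lambda$. The same is true for $Q$. Hence, we can match all black sides with equal white sides. Moreover, a pair that is left open $i$ times lies in exactly $i$ triples of $Q$ whose third element is extra.

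A component without open sides has equally many white and black triples. After discarding such components, we are left with a patch of size $(D,h)$, where $h\le D\le|X'\setminus X|$. This patch {\em occurs in $Q$} in the following sense: its black triples belong to $Q$, and its open sides can be extended by extra elements to $3h$ distinct triples of $Q$.

Each open side has at most $b$ extensions by an extra element. By \eqref{eq:spread}, a fixed patch of size $(D,h)$ occurs with probability at most $b^{3h}p^{D+2h}$. Put $D_0=bn\Lambda/100$, and consider any integers $D,h$ with
\begin{equation}\label{eq:range}
bn/2\le h\le D\le D_0.
\end{equation}
For large $n$ we have $\Lambda\le\ln n$, $2^{22}D_0p\le(b\ln n)^5$, and $b^3p\le n^{-1/2}$. By Lemma \ref{lem:patch}, the expected number of patches of size $(D,h)$ occurring in $Q$ is at most
\begin{align*}
(2^{22}Dp)^{D+h}(b^3p)^h
&\le(b\ln n)^{10D_0}\,n^{-bn/4}\\
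&=n^{bn/10-bn/4}.
\end{align*}
At most $D_0^2\le n^4$ pairs $(D,h)$ satisfy \eqref{eq:range}. Hence, for large $n$, we can fix $Q$ so that no patch with a size in this range occurs.

For this $Q$, \eqref{eq:h} shows that every repair has $|X'\setminus X|>D_0$. Since $\Lambda\ge200$, it follows that
\[
|X\setminus X'|>D_0-bn\ge D_0/2.
\]
Each triple of $X\setminus X'$ is an entry of $\Sigma$ that is changed by the repair. Therefore
\[
\frac1n\sum_{m\in\cM}\delta_m\ge\frac{D_0}{2Nn}=\frac{b\Lambda}{200N}\ge\frac{\ve\Lambda}{800}\ge\frac{\ve(1+\Lambda)}{1000}.
\]
Finally, $\ve N\ge\ln n$ implies $\ln(\ve N\ln n)\le2\ln(2\ve N)$, which gives the last claim. \fin

\begin{rem}
By \cite[Theorems 2--4]{IO}, each of the notions $\PScs{\ve}$, $\PScm{\ve}$, and $\SEM{\ve}$ considered there follows from $\IND{\ve}$ and implies $\IND{4\ve}$. Hence Theorem \ref{thm:gap} holds for these notions, and so does the bound $O(\ve L(\ve))$ for $\ve\ge1/N$. \fin
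\end{rem}

\begin{rem}
Outside the range $\ve\ge2/n$, $\ve N\ge\ln n$, we have not determined the optimal order in general. For instance, when $N=n$ and $\ve=2/n$, the worst-case cost lies between $\Omega(\ve\ln n/\ln\ln n)$ and $O(\ve\ln n)$. \fin
\end{rem}

For $N=n$ and $\ve=(\ln n)/n$, the worst-case cost of repair exceeds $\ve$ by a factor of order $\ln n/\ln\ln n$. The cryptosystems that show this have no exceptional cryptogram, since under the uniform prior every posterior is within $\ve/2$ of the prior. Thus the linear bound of Theorem \ref{thm:notions} (ii) depends on the requirement of $\PSsm{\ve}$ that {\em all} priors be considered.

\appendix

\subsection{Proof of Lemma \ref{lem:reserve}}\label{app:reserve}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}. Let $Z_k$ be independent real $n\times n$ random matrices with mean zero and $\|Z_k\|\le1$. If $\sum_k{\sf E}[Z_kZ_k^{\top}]$ and $\sum_k{\sf E}[Z_k^{\top}Z_k]$ both have norm at most $\Delta$, then for $t\ge0$,
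\[
\pr{\Bigl\|\sum_kZ_k\Bigr\|\ge t}\le2n\exp\left(-\frac{t^2/2}{\Delta+t/3}\right).
\]
Put each key in $R$ independently with probability $\Delta/N$, and let $\xi_k$ be the indicator of $k\in R$. The matrices $Z_k=(\xi_k-\Delta/N)\Pi_k$ satisfy the assumptions because $\|\Pi_k\|\le1$. For $t=\theta\Delta$, the probability above is at most
\[
2n\exp(-3\theta^2\Delta/8)\le2n^{-11/4}<1/2.
\]
By Markov's inequality, $|R|>2\Delta$ has probability at most $1/2$. Hence some $R$ has both properties. \fin

\subsection{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

Let $V$ be the vertex set. For every $S\subseteq V$, applying \eqref{eq:mix} to $e(V\setminus S,V)$ gives
\begin{equation}\label{eq:out}
e(S,V)=e(V,V)-e(V\setminus S,V)\ge\Delta|S|-4\gamma\Delta n.
\end{equation}
The same bound holds for $e(V,S)$.

Repeatedly remove a vertex whose outdegree or indegree in the remaining graph is less than $0.9\Delta$. Suppose that this can be done $i=\lfloor100\gamma n\rfloor\ge99\gamma n$ times. Split the set $Y$ of the first $i$ removed vertices into $Y^+$ and $Y^-$, according to whether the outdegree or the indegree was the reason for removal. Then
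\[
e(Y^+,V)+e(V,Y^-)\le0.9\Delta i+2e(Y,Y).
\]
The left hand side is at least $\Delta i-8\gamma\Delta n$ by \eqref{eq:out}, while $e(Y,Y)\le101\gamma\Delta i$ by \eqref{eq:mix}. Thus $(0.1-202\gamma)i\le8\gamma n$, contradicting $i\ge99\gamma n$. Hence the process stops at a set $U$ with $|U|\ge(1-100\gamma)n$.

After the deletions allowed in the lemma, all indegrees and outdegrees inside $U$ are at least $0.8\Delta$. Fix $x\in U$, and let $S_i$ be the set of ends of walks of length $i$ from $x$ in this subgraph. Then $e(S_i,S_{i+1})\ge0.8\Delta|S_i|$. If $|S_{i+1}|\le n/2$, then \eqref{eq:mix} yields
\[
|S_{i+1}|\ge0.09\,\theta^{-2}|S_i|.
\]
Let $\ell=\lceil\ln n/\ln(0.09\,\theta^{-2})\rceil$. If $|S_\ell|\le n/2$, this inequality applies successively for $i=\ell-1,\ldots,0$ and gives $|S_\ell|\ge n$, which is absurd. Hence $|S_\ell|>n/2$.

In the same way, more than $n/2$ vertices have a walk of length $\ell$ to $x$. Thus $x$ lies on a closed walk of length $2\ell$. A shortest closed walk of positive length through $x$ is the required cycle. \fin

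\subsection{Proof of Lemma \ref{lem:patch}}\label{app:patch}

The encoding below is a form of the standard tree--cotree decomposition of a map. Regard each triple as a triangle whose corners are labeled by its elements. Orient white triangles in the cyclic order key, message, cryptogram, and orient black triangles in the opposite order. Matched sides then have opposite directions.

Consider a patch with $\kappa\le D$ components, together with one of the $\kappa!$ orderings of the components. In each component, choose a spanning tree rooted at a white triangle, and glue the triangles along the tree. This gives $\kappa$ oriented polygons. Without their labels, the triangulated polygons are determined by recording, for each triangle in depth-first order, which of its three sides lead to children. There are at most $8^{2D}$ such records.

The polygons have $2D-h+2\kappa\le4D$ sides in total. Of these, $3h$ are open, and the others form
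\[
s=D-2h+\kappa
\]
matched pairs, which we call {\em seams}.

If the side leaving a corner of a polygon is not open, define the {\em successor} of that corner to be the head of the partner of this side. The successor map is injective and preserves labels. It divides the corners into chains and cycles. The chains end at the tails of the open sides, so there are $3h$ of them. Let $f$ be the number of cycles.

Form a graph whose vertices are the chains and cycles, and in which each seam joins the two vertices containing its ends. Every polygon has an open side. By walking along the polygon up to such a side, we see that every cycle is connected to a chain. For each cycle $P$, choose a {\em parent seam} that joins it to a vertex closer to the set of chains. Distinct cycles have distinct parent seams.

Of the two sides of the parent seam of $P$, mark as {\em in} the one whose head is in $P$, and as {\em out} the one whose tail is in $P$. Mark every other side as {\em open} or {\em plain}. There are at most $4^{4D}$ markings, and the marking determines $f$. We also record the pairing of the plain sides, for which there are at most $(4D)^{s-f}$ possibilities.

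These data determine the parent seams as well. Take an in-side whose partner is still unknown, and let $P$ be the cycle containing its head. Starting from this head, follow successors as long as the leaving side has a known partner. If the walk stops at an out-side, that side is the required partner, because only one out-side has its tail in $P$. This test succeeds for at least one in-side. Indeed, let $P$ be farthest from the chains among the cycles whose parent seam is unknown. Every other seam at $P$ is plain or is the parent seam of a farther cycle, and so it is known. Repeating the test thus recovers all seams.

It remains to record one label for each of the $3h+f$ chains and cycles. Each label has at most $N\le4D$ values. Therefore, the number of patches with $\kappa$ components is at most
\[
\frac{8^{2D}\,4^{4D}\,(4D)^{s+3h}}{\kappa!}
=2^{14D}(4D)^{D+h}\,\frac{(4D)^{\kappa}}{\kappa!}.
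\]
The sum over $\kappa$ is at most $2^{14D}\exp(4D)(4D)^{D+h}$, which does not exceed $(2^{22}D)^{D+h}$. \fin

\end{document}
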